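# The Complexity of Orienting Invisible Pairs in Causal Additive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In causal additive models with hidden variables, tests on regression residuals and conditional independence tests can together orient pairs that neither kind orients alone. We ask how hard it is to draw every conclusion that the two kinds support. We show that the orientations compatible with the tests can form the solution set of any satisfiable Boolean formula. Deciding whether a direction is determined is coNP-complete, even with bounded degree, error-free tests, and no background knowledge. Unconditionally, a complete system of orientation rules needs rules that mention a constant fraction of all variables. The hardness requires both hidden mediators and hidden confounders: when either is excluded, we give a sound and complete polynomial-time orientation procedure.

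## 1 INTRODUCTION

A causal discovery method tests properties of the data and then deduces what the results imply about the causal graph. For conditional independence (CI) tests, the deduction is well understood. Four rules suffice without hidden variables (Meek, 1995). With hidden variables, the rules of the FCI algorithm find every invariant edge mark (Spirtes et al., 2001; Zhang, 2008). For sparse models, the entire search can be done in polynomial time (Claassen et al., 2013).

Causal additive models (CAMs) (Bühlmann et al., 2014) support a second kind of test. Maeda and Shimizu (2021) showed that independence between regression residuals reveals whether and how two variables are adjacent, unless an unobserved backdoor or causal path joins them.

Pham et al. (2026) call the remaining pairs *invisible*. They orient some invisible pairs by varying the regression sets, and others by combining residual tests with CI tests. Their algorithm, CAM-UV-X, applies a short list of sound rules, and they leave its completeness for directions open.

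We ask whether *any* list of rules, or any efficient algorithm, can be complete for the combined tests. The answer is no for finite lists of rules, and no for algorithms unless P = NP. The reason is that residual tests can certify that two variables have no link while CI tests show that no set separates them. Some indirect path must then be responsible, but the tests need not say which. Such alternatives can express arbitrary clauses.

Our contributions are the following.

- We show that the jointly possible directions of invisible pairs can form any nonempty Boolean relation, and that deciding a single direction is coNP-complete on graphs of bounded degree. The closest earlier hardness result (Wang and Zhou, 2026) requires externally supplied background knowledge.
- We prove, with no complexity assumption, that complete orientation of $p$ variables needs rules that mention $\Omega(p)$ variables.
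- We locate the source of the hardness. Without hidden mediators, CI tests add nothing to residual tests. Without hidden confounders, a simple elimination procedure is complete.

Section 2 defines the model and the tests. Section 3 states the hardness results, Section 4 treats the tractable cases, and Section 5 concludes. Related works are discussed in Appendix A, and proofs are in Appendix B.

## 2 PRELIMINARIES

### 2.1 The causal model

Let $G$ be a finite DAG on $V=X\cup U$, where the $p$ variables in $X$ are observed and those in $U$ are hidden. Each variable satisfies

$$v=\sum_{w\in \mathrm{pa}(v)} f_{vw}(w)+n_v,$$

with nonlinear functions $f_{vw}$ and independent noises $n_v$. The ancestor set $\mathrm{An}(v)$ includes $v$.

### 2.2 Unobserved paths and links

Let $x,y\in X$ be distinct. An *unobserved causal path* (UCP) has the form $x\to\cdots\to u\to y$ with $u\in U$. An *unobserved backdoor path* (UBP) is a path $x\leftarrow\cdots\leftarrow v\to\cdots\to y$ on which the neighbors of $x$ and $y$ are hidden. The pair is *invisible* if a UCP or UBP joins it. Otherwise it is a *visible edge* or a *visible non-edge*.

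We describe $G$ by three kinds of *links* between observed variables:

- a *direct edge* $x\to y$ of $G$;
- a *mediated link* $x\rightsquigarrow y$, meaning a directed path whose interior is nonempty and hidden;
- a *bidirected link* $x\leftrightarrow y$, meaning a UBP whose interior is hidden.

A pair may carry several links. Any system of links without a directed cycle defines a DAG, with one hidden vertex for each mediated or bidirected link. A graph has no UCP exactly when it has no mediated link.

A walk along links is *open* given $Z\subseteq X$ if its colliders are in $Z$ and its interior non-colliders are not. Mediated links count as directed edges here. Two observed variables outside $Z$ are d-connected given $Z$ exactly when an open walk joins them (Verma and Pearl, 1990; Koster, 2002). Every vertex of a walk is an ancestor of an end or of a collider.

### 2.3 Tests and equivalence

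A *CI test* $(x,y,Z)$ passes if $x$ and $y$ are independent given $Z$. Under faithfulness, its answer is given by d-separation.

A *residual test* $(x,y,M,N)$ has $M\subseteq X\setminus\{x\}$ and $N\subseteq X\setminus\{y\}$. It passes if $x-g_1(M)$ and $y-g_2(N)$ are independent for some additive functions $g_1,g_2$. Subtracting from $x$ the terms of its parents in $M$ leaves the noises of

$$S(x,M)=\{x\}\cup\bigcup_{v\in \mathrm{pa}(x)\setminus M}\mathrm{An}(v).$$

The graphical answer is therefore that the test passes exactly when

$$S(x,M)\cap S(y,N)=\varnothing. \tag{1}$$

Write $E(x)=S(x,X\setminus\{x\})$, and write $x\sim y$ if $E(x)\cap E(y)\neq\varnothing$. For $x\ne y$ this says that the pair is invisible: take the two directed paths from a common element and cut them at their last common vertex. In the same way, (1) yields the visibility criteria in Lemmas 1–3 of Pham et al. (2026).

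We assume throughout that tests return their graphical answers. This assumption excludes no graph.

**Proposition 1.** *Let the regression functions be additive polynomials. For every $G$, there is a faithful CAM on $G$ in which every residual test has the answer (1).*

**Definition 2.1.** Two graphs with the same observed variables are *equivalent* if they answer all CI tests and all residual tests alike. Their hidden parts may differ. A statement is *entailed* at $G$ if it holds in every graph equivalent to $G$.

## 3 THE HARDNESS OF ORIENTING INVISIBLE PAIRS

### 3.1 Summarizing the residual tests

Let $I(x)=\{y\in X:y\sim x\}$ and $I(A)=\bigcup_{a\in A}I(a)$. Put

$$F(x)=E(x)\cap X,\qquad J(x)=I(\mathrm{An}(x)\cap X).$$

Call a direct edge $k\to x$ *exposed* if $J(k)\not\subseteq I(x)$. This is a one-sided form of the condition in Proposition 1 of Pham et al. (2026). The next lemma is our tool for comparing graphs.

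**Lemma 1.**

*(a) $F(x)$ consists of $x$ and the observed ancestors of all $k$ with $k\rightsquigarrow x$. We have $x\sim y$ exactly when $F(x)$ and $F(y)$ intersect or are joined by a bidirected link.*

*(b) If $k\rightsquigarrow x$, then $J(k)\subseteq I(x)$. Moreover, $J(x)=I(x)\cup\bigcup_{k\to x}J(k)$, and the union may be restricted to exposed edges.*

*(c) Two graphs answer all residual tests alike exactly when they have the same relation $\sim$ and the same exposed edges. Both can be found with $O(p^3)$ tests.*

**Remark 1.** Let $G^\circ$ consist of the exposed edges of $G$ and a bidirected link for every invisible pair. By Lemma 1, it answers residual tests as $G$ does. Residual tests alone thus determine that $x$ is an ancestor of $y$ exactly when exposed edges lead from $x$ to $y$.

### 3.2 Encoding a formula

Let $\Phi$ be a CNF formula in Boolean variables $1,\dots,m$. Add the clause $i\vee\neg i$ for every $i$, which does not change the solutions. For any assignment $\alpha$, define $G_\alpha$ by the following links.

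1. Each variable $i$ has a *block* $Q_i=\{r_i,a_i,a_{\neg i},t_i,t_{\neg i}\}$. There are mediated links from $r_i$ to the other four members, and direct edges $a_i\to t_i$ and $a_{\neg i}\to t_{\neg i}$.
2. Each clause $C$ has two *sinks*, $y_C$ and $z_C$. Each sink $s$ has a private observed parent $q_s\to s$.
3. Suppose that $C$ contains a literal $\ell$ of variable $i$. Then every member of $Q_i$ has direct edges to $y_C$ and $z_C$, and
$$y_C\leftrightarrow a_i,\qquad y_C\leftrightarrow a_{\neg i},\qquad z_C\leftrightarrow t_\ell .$$
4. Sinks of *different* clauses are joined by a bidirected link whenever the clauses share a variable.
5. For each literal $\ell$ that is true under $\alpha$,
$$a_\ell\to a_{\neg\ell},\qquad a_\ell\leftrightarrow t_\ell .$$

Only item 5 depends on $\alpha$. It ties the direction of the invisible pair $(a_i,a_{\neg i})$ to the position of a *bow*, that is, a direct edge together with a bidirected link. Let $G_\alpha^+$ be $G_\alpha$ with the additional links $y_C\leftrightarrow z_C$ for all $C$.

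**Lemma 2.** *All graphs $G_\alpha$ answer residual tests alike. All graphs $G_\alpha^+$ answer CI tests alike. If $\alpha$ satisfies $\Phi$, then $G_\alpha$ answers CI tests as $G_\alpha^+$ does.*

**Lemma 3.** *Let $G'$ be any graph with the visible edges, visible non-edges, and invisible pairs of $G_\alpha$ and the CI answers of $G_\alpha^+$. Then every clause contains a literal $\ell$ such that $a_\ell$ is an ancestor of $a_{\neg\ell}$ in $G'$.*

**Theorem 1.** *Let $\alpha$ satisfy $\Phi$. In every graph equivalent to $G_\alpha$, exactly one member of each pair $(a_i,a_{\neg i})$ is an ancestor of the other. Read $i$ as true when that member is $a_i$. The assignments read from the graphs equivalent to $G_\alpha$ are exactly the satisfying assignments of $\Phi$.*

**Example 1.** Take one variable and the clause $C=(1)$. With the added clause, there are 13 observed variables. The pair $(y_C,z_C)$ is a visible non-edge, yet no set separates it, because of the path
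$$y_C\leftrightarrow a_1\leftrightarrow t_1\leftrightarrow z_C.$$
By Theorem 1, it is entailed that $a_1$ is an ancestor of $a_{\neg1}$. By Lemma 2, neither kind of test shows this alone.

CAM-UV-X misses this direction even with correct test answers. Its parent rules reach only exposed edges, and $a_1\to a_{\neg1}$ is not exposed. Its ancestor rules need either a visible parent of $a_{\neg1}$ or an ancestor of $a_1$ that is independent of $a_{\neg1}$ given $a_1$. Neither exists.

### 3.3 Limits on algorithms and rules

In the next theorem, the input includes a graph that answers any test in polynomial time. The difficulty thus lies in the deduction.

**Theorem 2.** *Given $G$ and $x,y\in X$, deciding whether $x\in\mathrm{An}(y)$ is entailed is coNP-complete. So is deciding whether $y\notin\mathrm{An}(x)$ is entailed. Both problems remain coNP-complete when $x\to y$ is a direct edge, $G$ has bounded degree, and each observed variable is marginally independent of all but a bounded number of the others.*

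It is also hard to check whether the two kinds of tests are consistent with each other.

**Corollary 2.1.** *Given $G_1$ and $G_2$, it is NP-complete to decide whether some graph has the CI answers of $G_1$ and the residual answers of $G_2$.*

**Remark 2.** Lemma 3 uses only visibility with respect to $X$. Theorem 1 and the hardness results therefore persist if we keep only the visibility statements of Maeda and Shimizu (2021), or those of Pham et al. (2026) for subsets of $X$.

We now turn to rules. A *basic fact* about a tuple $\bar x$ of observed variables is one of the following statements, or its negation:

- two entries are equal;
- a test involving only entries of $\bar x$ passes;
- a test between two entries passes for some $Z$, or some $M$ and $N$, having prescribed intersections with $\bar x$.

The last form covers separability, membership in a separating set, and visibility after removing given variables.

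**Definition 3.1.** A *rule of width $k$* has at most $k$ placeholders, which may be replaced by any observed variables. Its premises are basic facts and previously derived facts, and its conclusion is a derived fact. Derived facts may use arbitrary predicates, including $\mathrm{Anc}(x,y)$. A set of rules is *sound* if, for every graph, each fact $\mathrm{Anc}(x,y)$ derived from its test answers is a true ancestor relation.

The rules of Meek (1995) and the orientation rules of CAM-UV-X have bounded width. Auxiliary predicates also let rules of bounded width follow walks of any length.

**Theorem 3.** *For every $k$, there is a graph of bounded degree with $O(k)$ observed variables and an entailed direction that no sound set of rules of width $k$ derives.*

## 4 SEARCH METHODS

The construction above uses both mediated and bidirected links. We show that both are needed.

### 4.1 Graphs without hidden mediators

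**Theorem 4.** *If $G$ has no UCP, then $G$ is equivalent to $G^\circ$. Hence $x\in\mathrm{An}(y)$ is entailed exactly when exposed edges lead from $x$ to $y$. Among graphs without UCPs, the residual tests determine the answers to all CI tests.*

In this case, $O(p^3)$ residual tests and a transitive closure give all entailed ancestor relations.

### 4.2 Graphs without hidden confounders

Suppose it is known that there are no bidirected links. The links then define a DAG $\Delta$ on $X$. CI tests determine its skeleton and v-structures, for example through the PC algorithm (Spirtes et al., 2001).

Following Dor and Tarsi (1992), call a vertex of a partially directed graph *removable* if no directed edge leaves it and each of its undirected neighbors is adjacent to all its other neighbors.

**Algorithm 1.** *Input:* the skeleton and v-structures of $\Delta$, access to residual tests, and distinct $x,y\in X$.

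1. Compute $I$, $J$, and the exposed edges by Lemma 1.
2. Direct the v-structures and the exposed edges.
3. Direct each remaining edge as $k\to l$ if $J(k)\subseteq I(l)$ and $J(l)\not\subseteq I(k)$.
4. Delete removable vertices other than $y$, one at a time, until none is left.
5. Report that $x$ is an ancestor of $y$ if $x$ was not deleted.

**Theorem 5.** *Algorithm 1 runs in polynomial time. It reports that $x$ is an ancestor of $y$ exactly when this holds in every equivalent graph without bidirected links.*

## 5 CONCLUSIONS

Residual tests and CI tests together can express arbitrary Boolean constraints on causal directions. No finite extension of the rules of CAM-UV-X can therefore be complete for these tests. Efficient complete procedures exist when only one kind of hidden variable is allowed.

Our results concern what these two kinds of tests determine, and the distribution may contain more. In $G_\alpha$, for example, take $\ell\in C$ with variable $i$. The hidden parents of $y_C$ are d-separated from $t_\ell$ by $\{r_i,a_i,a_{\neg i}\}$ exactly when $\ell$ is false. This suggests testing residuals *conditionally* on observed variables. Whether complete orientation is tractable for that larger family of tests remains open.

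## APPENDIX A: RELATED WORKS

Hoyer et al. (2008) combined CI tests with information from residuals in linear models without hidden variables. Suzuki et al. (2026) enumerate the graphs consistent with visibility results from several datasets by combinatorial search. That a non-adjacent pair can be inseparable is the classical phenomenon of inducing paths (Verma and Pearl, 1990).

The closest result is that of Wang and Zhou (2026). They prove that completing FCI's output under background knowledge is NP-hard, even for one prescribed arrowhead. Their reduction also uses collider paths, and it requires unbounded cliques. It chooses the background knowledge freely. In our problem all information comes from the test answers of one graph, and none of those answers can be withheld.

The proof of Theorem 3 applies Theorem 1 to the parity formulas of Tseitin (1968). The technique of moving a parity defect away from the variables under inspection is due to Cai et al. (1992); see also Atserias et al. (2009).

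## APPENDIX B: PROOFS

### B.1 Proof of Proposition 1

Choose coefficients $\lambda_{vw}$ for which the linear model on $G$ with standard normal noises is faithful (Spirtes et al., 2001). Set $f_{vw}(s)=\lambda_{vw}s+\varepsilon s^{d_{vw}}$, with distinct exponents $d_{vw}\ge2$. Give $n_v$ the density

$$\varphi(s)+\mathbf 1_{[-1,1]}(s)\sum_{k\ge1}\tau_{vk}P_k(s).$$

Here $\varphi$ is the standard normal density, $P_k$ is the $k$th Legendre polynomial, and $0<\varepsilon<\varphi(1)$. The numbers $\tau_{vk}$ are algebraically independent over $\mathbb Q$, with $|\tau_{vk}|\le\varepsilon2^{-k}$. The moments $\mu_{v,k}$, $k\ge1$, arise from the $\tau_{vk}$ by an invertible triangular rational affine map, so they are algebraically independent too.

**Faithfulness.** As $\varepsilon\to0$, the joint density converges pointwise, hence in $L^1$, to that of the linear model. A factorization $p_{ABC}\,p_C=p_{AC}\,p_{BC}$ that holds along a sequence $\varepsilon\to0$ passes to the limit along an almost everywhere convergent subsequence. There are finitely many CI statements, so the model is faithful for small $\varepsilon$.

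**Polynomials sharing a noise are dependent.** Let $R$ and $R'$ be real polynomials in the noises, with degrees $d,d'\ge1$ in $n_v$ and leading coefficients $R_0,R_0'$. For even $j>0$,

$$\mathbb E[(RR')^j]-\mathbb E[R^j]\,\mathbb E[R'^j]=\mu_{v,j(d+d')}\,\mathbb E[(R_0R_0')^j]+\cdots .$$

The omitted terms involve only the coefficients of $R$ and $R'$, lower moments of $n_v$, and moments of other noises. Also $\mathbb E[(R_0R_0')^j]>0$.

Let $K$ be the field generated by all moments other than these $\mu_{v,j(d+d')}$. If $R$ and $R'$ were independent, induction on $j$ would place all these moments in a finitely generated extension of $K$. Such an extension has finite transcendence degree, which is a contradiction.

**A residual retains the noises of $S(x,M)$.** Let $R=x-\sum_{w\in M}g_w(w)$. For a directed path $\rho$, let $W(\rho)$ be the product of $f'_{w'w}(w)$ over its edges $w\to w'$. Then

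$$\frac{\partial R}{\partial n_v}=\sum_{\rho:\,v\text{ to }x}W(\rho)-\sum_{w\in M}g_w'(w)\sum_{\rho:\,v\text{ to }w}W(\rho).$$

The values of the vertices are free variables, since they are in bijection with the noises.

For $v\in S(x,M)$, fix a directed path $\pi$ from $v$ to $x$ that is trivial or whose last edge starts outside $M$. For each vertex $w$, the constant $1$ and the derivatives $f'_{w'w}$ have distinct degrees. Choose a linear functional on polynomials in $w$ that equals $1$ on the factor contributed by $w$ to $W(\pi)$ and $0$ on the others in this list. That factor is the constant $1$ if no edge of $\pi$ leaves $w$.

Apply the tensor product of these functionals. The first sum gives $1$. A term of the second sum survives only if $\rho$ and $\pi$ have the same outgoing edge, or none, at every vertex except $w$. Then $w$ is $x$ or its predecessor on $\pi$, and neither is in $M$. Hence $R$ involves $n_v$.

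If (1) fails, the last two steps show that the residuals are dependent for all regression functions. If (1) holds, subtracting the true terms leaves functions of disjoint sets of noises. ∎

### B.2 Proof of Lemma 1

(a) The description of $F(x)$ follows from the definition of $E(x)$. Given a hidden vertex in $E(x)\cap E(y)$, follow its paths toward $x$ and $y$ to their first observed vertices. These lie in $F(x)$ and $F(y)$, and they coincide or have a bidirected link. Conversely, the source of a bidirected link between $F(x)$ and $F(y)$ lies in $E(x)\cap E(y)$.

(b) The set $\mathrm{An}(x)$ is the union of $E(a)$ over its observed members $a$. Thus $J(x)=\{y:E(y)\cap\mathrm{An}(x)\ne\varnothing\}$. If $k\rightsquigarrow x$, then $\mathrm{An}(k)\subseteq E(x)$, which gives the first claim. The recursion follows from $\mathrm{An}(x)=E(x)\cup\bigcup_{k\to x}\mathrm{An}(k)$. An edge that is not exposed adds nothing to $I(x)$.

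(c) Let $A(x,M)$ consist of $x$ and all observed vertices with a path of direct edges to $x$ whose last edge starts outside $M$. Then $S(x,M)=\bigcup_{a\in A(x,M)}E(a)$. So the test $(x,y,M,N)$ fails exactly when

$$a\sim b\quad\text{for some }a\in A(x,M),\ b\in A(y,N). \tag{2}$$

Define $A^*$ in the same way, using only exposed edges. By (b),

$$I(A(x,M))=I(x)\cup\bigcup_{k\to x,\ k\notin M}J(k)=I(A^*(x,M)).$$

Since $\sim$ is symmetric, we may replace $A$ by $A^*$ in (2), first for $x$ and then for $y$. Thus $\sim$ and the exposed edges determine all answers.

Conversely, the tests with maximal $M$ and $N$ give $\sim$. There is an exposed edge $k\to x$ exactly when $(x,y,X\setminus\{x,k\},X\setminus\{y\})$ fails for some $y\not\sim x$. ∎

### B.3 Proof of Lemma 2

**Residual tests.** In $G_\alpha$, we have $F(x)=\{x,r_i\}$ for $x\in Q_i$ and $F(x)=\{x\}$ otherwise. No $r_i$ has a bidirected link. By Lemma 1(a), the invisible pairs are the pairs within a block and the bidirected links of items 3 and 4. They do not depend on $\alpha$.

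We have $I(r_i)\subseteq I(a_i)=I(a_{\neg i})$. Hence $J(a_i)=J(a_{\neg i})=I(a_i)$ for every $\alpha$, and the edge between $a_i$ and $a_{\neg i}$ is not exposed. The other direct edges do not depend on $\alpha$. By Lemma 1(b), neither does $J$, and so neither do the exposed edges. Lemma 1(c) applies.

**CI tests.** Call each block and each singleton $\{q_s\}$ a *cell*. No link joins two cells, and every link at a sink has an arrowhead there.

Fix $Z$. A *piece* is a walk with no interior sink whose interior vertices satisfy the conditions for being open. Its non-sink vertices lie in one cell. Open walks are exactly the concatenations of pieces at sinks in $Z$, and pieces with equal ends can be dropped. It therefore suffices to show that the existence of a piece between two distinct vertices is the same in all the graphs concerned.

*Neither end is a sink.* The piece must lie in a block $Q_i$. If $r_i$ is an end or $r_i\notin Z$, a piece exists. Otherwise the piece avoids $r_i$ and lies in the chain $t_i,a_i,a_{\neg i},t_{\neg i}$. For either truth value, no path in this chain has a collider. So a piece exists exactly when no vertex of $Z$ lies strictly between the ends.

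*Exactly one end is a sink.* A piece requires a link from the sink to the cell of the other end. In that case the other end is a parent of the sink, so a piece exists.

*The ends are sinks of different clauses.* A piece requires the clauses to share a variable, and then item 4 supplies one.

*The ends are $y_C$ and $z_C$.* In $G_\alpha^+$, their link is a piece. If $\alpha$ satisfies $\Phi$, choose a true literal $\ell\in C$. If $a_\ell$ or $t_\ell$ is outside $Z$, this common parent gives a piece in $G_\alpha$. Otherwise $y_C\leftrightarrow a_\ell\leftrightarrow t_\ell\leftrightarrow z_C$ is a piece. ∎

### B.4 Proof of Lemma 3

Links and ancestors refer to $G'$ unless stated otherwise. A bidirected link can only join an invisible pair, and a visible non-edge carries no link. Hence no link joins two cells, and none joins $y_C$ to $z_C$.

**Step 1.** For a sink $s$, the edge $q_s\to s$ is visible, so it belongs to $G'$. In $G_\alpha^+$, the empty set separates $q_s$ from every observed variable other than $s$. Therefore $s$ has no observed proper descendant in $G'$, and every link at $s$ has an arrowhead there.

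**Step 2.** Fix a clause $C$, and let $Z$ be the set of all observed non-sinks. Since $y_C$ and $z_C$ are linked in $G_\alpha^+$, a walk in $G'$ between them is open given $Z$. An interior sink would be a collider outside $Z$. So all interior vertices lie in $Z$ and are colliders, and every link of the walk is bidirected.

The interior is nonempty and lies in one cell. Its first vertex forms an invisible pair with $y_C$, and its last with $z_C$. Hence, for some $\ell\in C$ with variable $i$, there is a bidirected walk $\pi$ inside $Q_i$ from $a_\ell$ or $a_{\neg\ell}$ to $t_\ell$.

**Step 3.** In $G_\alpha^+$, the variables $a_{\neg\ell}$ and $t_\ell$ are separated by the other three members of $Q_i$, by the first case in B.3. Consequently:

> (∗) $G'$ has no walk inside $Q_i$ from $a_{\neg\ell}$ to $t_\ell$ whose interior vertices are all colliders.

Indeed, a shortest such walk would be open given those three members. In particular, $\pi$ starts at $a_\ell$.

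**Step 4.** Let $B$ be the set of observed ancestors of $\{a_\ell,a_{\neg\ell}\}$. By Step 1 and the absence of links between cells, $B\subseteq Q_i$. The two variables are adjacent in $G_\alpha^+$, so there is a shortest walk $\rho$ from $a_{\neg\ell}$ to $a_\ell$ that is open given $B\setminus\{a_\ell,a_{\neg\ell}\}$. All its vertices lie in $B$, so its interior vertices are colliders.

If $\rho$ ended with an arrowhead at $a_\ell$, then $\rho$ followed by $\pi$ would contradict (∗). So its last link is directed from $a_\ell$ to some $w\in B$. By acyclicity, $w$ is not an ancestor of $a_\ell$. Thus $w$, and with it $a_\ell$, is an ancestor of $a_{\neg\ell}$. ∎

### B.5 Proof of Theorem 1

Let $G'$ be equivalent to $G_\alpha$. By Lemma 2, it meets the hypotheses of Lemma 3. The clause $i\vee\neg i$ and acyclicity give exactly one direction for each pair. By Lemma 3, the assignment read from $G'$ satisfies every clause.

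Conversely, if $\beta$ satisfies $\Phi$, then $G_\beta$ is equivalent to $G_\alpha$ by Lemma 2, and the assignment read from it is $\beta$. ∎

### B.6 Proofs of Theorem 2 and Corollary 2.1

**Membership.** Test answers and observed ancestor relations depend only on the links. A witness graph can therefore be given by $O(p^2)$ links. Agreement on residual tests is checked in polynomial time by Lemma 1. Agreement on CI tests is Markov equivalence of acyclic directed mixed graphs, which is decidable in polynomial time (Ali et al., 2009; Hu and Evans, 2020).

**Hardness.** Satisfiability is NP-complete for 3-CNF formulas in which each variable occurs at most four times (Tovey, 1984). Let $\Psi=C_1\wedge\cdots\wedge C_q$ be such a formula. With new variables $w_1,\dots,w_q$, set

$$\Phi=\bigwedge_{j\le q}(C_j\vee w_j)\ \wedge\ \bigwedge_{j<q}(w_j\vee\neg w_{j+1}).$$

The all-true assignment $\alpha$ satisfies $\Phi$. In a solution with $w_1$ false, all $w_j$ are false. Such a solution exists exactly when $\Psi$ is satisfiable.

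Take $G=G_\alpha$, $x=a_{w_1}$, and $y=a_{\neg w_1}$. If $\Psi$ is unsatisfiable, Theorem 1 shows that both $x\in\mathrm{An}(y)$ and $y\notin\mathrm{An}(x)$ are entailed. Otherwise an equivalent graph contains $y\to x$, and neither is entailed.

Clause lengths and numbers of occurrences are bounded, so degrees are bounded. A collider-free walk is a single piece, so each variable is marginally dependent on boundedly many others.

For the corollary, apply the construction to $\Psi$ and any assignment $\alpha$. Take $G_1=G_\alpha^+$ and $G_2=G_\alpha$. By Lemmas 2 and 3, the required graph exists exactly when $\Psi$ is satisfiable. ∎

### B.7 Proof of Theorem 3

There is $h>0$ such that, for all large even $n$, some 3-regular graph $\Gamma$ on $n$ nodes has at least $h|B|$ edges leaving each set $B$ with $|B|\le n/2$ (Bollobás, 1988). Choose $n=O(k)$ with $h(n-2k)>6k$. Deleting at most $2k$ nodes leaves a component with more than $n/2$ nodes. Otherwise more than $6k$ edges would enter the deleted nodes.

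Use one Boolean variable for each edge of $\Gamma$, and an extra variable $e$ incident only to a fixed node $w_0$. Let $\Phi_0$ require an even number of true variables at every node, with one clause for each forbidden local assignment. Let $\Phi_w$ require an odd number at $w$ and an even number elsewhere.

The all-false assignment satisfies $\Phi_0$. Making $e$ and a path from $w_0$ to $w$ true satisfies $\Phi_w$. Summing the constraints modulo 2 shows that $\Phi_0$ forces $e$ to be false and $\Phi_w$ forces it to be true.

Let $T_0$ and $T_w$ be the tables of test answers given by Theorem 1. The graphs have bounded degree and $O(k)$ observed variables. The relation $a_{\neg e}\in\mathrm{An}(a_e)$ is entailed by $T_0$ and false under every $T_w$.

The observed variables of a parity clause *touch* its node. Those of a block $Q_i$ or of the clause $i\vee\neg i$ touch the at most two nodes incident to $i$. For a tuple $\bar x$ of at most $k$ variables of $T_0$, delete the nodes it touches, and let $L(\bar x)$ be the component with more than $n/2$ nodes. Enlarging the tuple can only shrink $L$.

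**Claim 1.** *If $w\in L(\bar x)$, then $\bar x$ has the same basic facts in $T_0$ and $T_w$.*

Let $X_0$ be the observed variables other than those of the parity clauses at $w$. It contains $\bar x$ and, in both graphs, all its own observed ancestors. A walk between members of $X_0$ that is open given $Z\cap X_0$ stays in $X_0$, so it is also open given $Z$. By (2) and Lemma 1(a), a residual test between members of $X_0$ depends only on the links within $X_0$ and on $M\cap X_0$ and $N\cap X_0$.

Thus the basic facts about $\bar x$ can be evaluated using only the links within $X_0$. In both graphs, these links are those of our construction for the common clauses of $\Phi_0$ and $\Phi_w$, under some satisfying assignment. Lemma 2 proves the claim.

**Claim 2.** *If $w,w'\in L(\bar x)$, some renaming of variables fixes $\bar x$ and carries $T_w$ to $T_{w'}$.*

Negate the Boolean variables along a path from $w$ to $w'$ inside $L(\bar x)$. This carries $\Phi_w$ to $\Phi_{w'}$. The construction treats a literal and its negation symmetrically, so we obtain a renaming of the observed variables. It moves only variables that touch the path.

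We now show that a fact $P(\bar x)$ derivable from $T_0$ is derivable from $T_w$ for all $w\in L(\bar x)$. Use induction on the derivation. Let $\bar y\supseteq\bar x$ be the variables of the last rule application, and choose $w\in L(\bar y)$. The basic premises hold in $T_w$ by Claim 1, and the derived premises are derivable there by induction. Hence $P(\bar x)$ is derivable from $T_w$. Claim 2 extends this to every node of $L(\bar x)$.

A set of rules that derives $\mathrm{Anc}(a_{\neg e},a_e)$ from $T_0$ therefore derives it from some $T_w$, and is unsound. ∎

### B.8 Proof of Theorem 4

Without mediated links, $x\sim y$ means $x=y$ or $x\leftrightarrow y$. So $G^\circ$ has the links of $G$, less the direct edges that are not exposed. By Remark 1, it remains to show that an open walk in $G$ can avoid these edges.

Among the open walks with given ends, take one that uses such edges least often. Suppose that it traverses one, $k\to x$, and read the walk in that direction. Extend this edge backward to a maximal directed subwalk $a\to\cdots\to k\to x$. Then $I(a)\subseteq J(k)\subseteq I(x)$.

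*The walk starts at $a$, or the preceding link points away from $a$.* Since $a\in I(x)$ and $a\ne x$, replace the subwalk by $a\leftrightarrow x$. The vertex $a$ remains an end or a non-collider, and $x$ keeps its arrowhead.

*The preceding link is $b\leftrightarrow a$, with $b\ne x$.* Since $b\in I(x)$, replace the part from $b$ to $x$ by $b\leftrightarrow x$. Both arrowheads are kept.

*The preceding link is $x\leftrightarrow a$.* Delete the closed subwalk, which has arrowheads at both occurrences of $x$. If $x\in Z$, both occurrences were colliders, and the merged occurrence is a collider. If $x\notin Z$, each was an end or had a tail on its outer link, so the merged occurrence is an end or a non-collider.

Each case gives an open walk that contradicts minimality. Thus $G$ and $G^\circ$ are equivalent. The other claims follow because equivalent graphs share their exposed edges and the residual tests determine $G^\circ$. ∎

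### B.9 Proof of Theorem 5

The running time is clearly polynomial. Let $P$ be the graph after step 3. An *extension* of $P$ is an acyclic orientation that keeps its directed edges and has the v-structures of $\Delta$.

**Equivalent graphs give extensions.** If an edge $k\to l$ of $\Delta$ is not exposed, then $J(k)\subseteq I(l)$, by definition or by Lemma 1(b). So step 3 is correct. An edge is left undirected only if

$$I(k)=J(k)=I(l)=J(l). \tag{3}$$

The same argument applies to every equivalent graph without bidirected links, so its DAG is an extension of $P$.

**Extensions give equivalent graphs.** For an extension $\Delta'$, let $G[\Delta']$ have the exposed edges of $G$ as direct edges and all other edges of $\Delta'$ as mediated links. It has the CI answers of $G$ (Verma and Pearl, 1990). We check the residual answers using Lemma 1.

First consider $G[\Delta]$, and write $F'$ for its sets $F$. We have $F(x)\subseteq F'(x)$ and $I(F'(x))=I(x)$. If $w\in F'(x)\cap F'(y)$, then $w\in I(x)$, so $x\in I(w)\subseteq I(y)$. Thus $\sim$ is unchanged. The observed ancestor sets are unchanged, and hence so are $J$ and the exposed edges.

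An edge $k\to l$ is *covered* if $\mathrm{pa}(l)=\mathrm{pa}(k)\cup\{k\}$. Two Markov equivalent DAGs are connected by reversals of covered edges, using only edges on which they differ (Chickering, 1995). It therefore suffices to treat one reversal of a covered edge satisfying (3).

By (3), no exposed edge enters $k$ or $l$. Let $F_0$ denote the sets $F$ when the link between them is deleted. A directed path that uses this link can skip its tail, unless it starts there. So the direction $k\to l$ merely adds $k$ to each $F_0(x)$ containing $l$, and the reverse direction adds $l$ to each $F_0(x)$ containing $k$.

In either case, $x\sim y$ exactly when $F_0(x)$ and $F_0(y)$ intersect or both meet $\{k,l\}$. Ancestor sets change in the same manner, so $J$ is preserved because $I(k)=I(l)$. The exposed edges are preserved as well.

**The deletion step.** We use three properties of removable vertices, which follow from the definition (Dor and Tarsi, 1992):

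1. A removable vertex stays removable when other vertices are deleted.
2. A reverse topological order of an extension is a valid deletion order.
3. A valid deletion order of all vertices is a reverse topological order of an extension.

Suppose that step 4 deletes $x$. By properties 1 and 2, the deletions can be continued until no vertex remains. By property 3, some extension has a topological order with $x$ after $y$, and there $x\notin\mathrm{An}(y)$.

Conversely, suppose that $x\notin\mathrm{An}(y)$ in some extension. Take a reverse topological order of it in which $x$ precedes $y$. The first vertex in this order that survives step 4 is removable in the final graph, by properties 1 and 2. It must therefore be $y$, and so $x$ was deleted. ∎
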